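# Deterministic Synchronization of Pulse-Coupled Oscillators Under Selective Byzantine Attacks: A Sharp Delay Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attack-resilient synchronization of pulse-coupled oscillators (PCOs) relies on the channel bit rate, which keeps the pulses on a link at least $\epsilon$ apart. We show that once pulses take a time $\delta>0$ to arrive, the ratio $\epsilon/\delta$ caps the number of attackers that a deterministic mechanism can withstand. We consider all-to-all networks of $N$ oscillators with identical frequencies and a known common delay, switched on within an interval of known length. Receivers count pulses but cannot identify senders, and $M$ Byzantine attackers choose who receives each attack pulse. For $N>7M$, a deterministic mechanism can reach perfect synchronization that no later attack can undo **if and only if $M\delta<\epsilon$**. The impossibility holds for every $N\ge M+2$. We also prove that if $M\ge 2\lceil\epsilon/\delta\rceil+2$ and $N\ge M+3$, no deterministic mechanism can recover from arbitrary states in bounded time, even to a precision of half a cycle.

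**Index Terms:** Pulse-Coupled Oscillators, Byzantine Attacks, Time Delay.

## I. Introduction

Pulse-coupled oscillators [2] establish a common time by exchanging signals with no content. Such signals also carry no sender identity, so one compromised node can pose as many unless something limits its output. Wang and Wang [1] observed that the channel supplies a limit, namely a minimum separation $\epsilon$ between pulses. For instantaneous broadcast and a common start time, they synchronized networks of degree $d$ against $M<d-\lfloor 2N/3\rfloor$ attackers in finite time. The value of $\epsilon$ does not appear in this bound. We ask how slow the attackers really have to be, and relative to what.

Earlier work does not answer this question. The mechanisms of [3], [4] treat general topologies under restrictions on the initial phases. Yu et al. [5] allow delays and attack pulses that reach only some receivers, and use randomization to obtain approximate synchronization against $O(\sqrt N)$ attackers. Deterministic algorithms such as that of [6] tolerate $M<N/3$ under delays, but must tell senders apart.

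**Table 1.** Approaches to synchronization under attacks. Unlike our positive result, [5] and [6] also cover drift, uncertain delays and arbitrary initial states.

| Approach | Anonymous pulses | Positive delay | Selective attackers | Deterministic | Attackers tolerated |
|---|---|---|---|---|---|
| [1] | yes | no | no | yes | $M<d-\lfloor 2N/3\rfloor$ |
| [5] | yes | yes | yes | no | $O(\sqrt N)$ |
| [6] | no | yes | yes | yes | $M<N/3$ |
| This paper | yes | yes | yes | yes | $M<\min\{N/7,\ \epsilon/\delta\}$ |

For the all-to-all model with selective attackers described in Secs. II and III, our contributions are the following.

1. If $N>7M$ and $M\delta<\epsilon$, a deterministic mechanism achieves perfect synchronization in finite time (Theorem 1). The switch-on times may differ by any known amount.
2. If $N\ge M+2$ and $M\delta\ge\epsilon$, no deterministic mechanism achieves perfect synchronization that later attacks cannot undo (Theorem 2).
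3. If $N\ge M+3$ and $M\ge2\lceil\epsilon/\delta\rceil+2$, no deterministic mechanism restores even half-cycle precision from arbitrary states in bounded time (Theorem 3).

Two results from distributed computing are closest to ours. Delporte-Gallet et al. [7] showed that processes that count messages but cannot distinguish senders cannot reach deterministic agreement against even one attacker, limited to one message per recipient per round. This corresponds to $\epsilon=\delta$. Theorem 2 adapts their duplication argument, and the bivalence method of [9], to continuous time and to every rate limit. Theorem 1 shows that the impossibility disappears exactly where this argument stops working.

Rybicki [8] proved that deterministic self-stabilizing approximate synchronization takes time linear in the number of faults. Theorem 3 uses his method of lifting clock values across executions. With anonymous pulses, the conclusion is that no finite time suffices.

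Secs. II and III give the model and Sec. IV the mechanism. Sec. V proves the threshold, Sec. VI treats arbitrary initial states, and Sec. VII gives examples.

## II. Preliminaries

There are $N$ oscillators, connected all-to-all. At most $M\ge1$ are attackers, and the other $n\ge N-M$ are legitimate. Legitimate oscillators measure elapsed time exactly and have natural period $T\ge\epsilon$. Oscillator $i$ is switched on at time $t_i$, where $|t_i-t_j|\le D$ and $D>0$. Before $t_i$ it neither fires nor listens.

A legitimate pulse reaches all other oscillators exactly $\delta>0$ after it is fired, processing time included. As in [1], simultaneous pulses can be counted. A receiver learns nothing about their senders. The parameters $N,M,T,D,\epsilon,\delta$ are known.

A *deterministic mechanism* specifies whether oscillator $i$ fires at time $t$ as a function of $t-t_i$ and of its arrivals in $[t_i,t]$, timed from $t_i$. On every input, its firings must be at least $\epsilon$ apart. Our impossibility results allow different oscillators to use different rules. An *attack* is described by the arrival times of attack pulses at each receiver. The switch-on times and the attack determine the execution.

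**Definition 1 (Synchronization).** An execution is *locked* at time $t$ with offset $\theta\in\mathbb R/T\mathbb Z$ if, however the attack continues after $t$, all legitimate oscillators fire after $t$ exactly at the times congruent to $\theta$. A mechanism *synchronizes* the network if every execution is locked at some finite time.

Any mechanism that reaches perfect synchronization with period $T$ by a deadline independent of the attack, as in [1], is locked one period later.

## III. Attacker Model

*Selective Byzantine attacker:* on each outgoing link, an attacker may send any sequence of pulses at least $\epsilon$ apart. Attackers cooperate, and they know the mechanism and the switch-on times.

Consequently:

> **(A)** In any interval of length less than $\epsilon$, or half-open interval of length $\epsilon$, a receiver gets at most one pulse from each attacker.

**Remark 1.** In [1], an attack pulse reaches all neighbors of its sender. We allow selective delivery, as in [5], and give attackers the same minimum separation as legitimate oscillators. Our impossibility results use both features. For Theorem 2, it is enough that each attack pulse can be sent to a set $\{1,\dots,j\}$. This models co-located attackers who can only vary their transmission range.

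## IV. A Pulse-Based Synchronization Mechanism for Delayed Networks

A pulse arriving at time $t$ has *stamp* $t-\delta$. Each oscillator counts its own pulses as though they arrived after delay $\delta$. We write $x^+=\max\{x,0\}$.

Attackers can add pulses but cannot remove them. We therefore use a vote in which received pulses can only *postpone* firing. To keep the vote open, the attackers must send each waiting oscillator one pulse per delay $\delta$ on average. When $M\delta<\epsilon$, the channel does not let them.

---

**Voting Procedure** (reference time $\tau$, input bit $b$)

---

1. Round $r=0,\dots,M$ takes place at time $\tau+r\delta$. Let $c_r$ be the number of pulses with this stamp. It is known at time $\tau+(r+1)\delta$. Compute
$$q_{-1}=0,\qquad q_0=(c_0-M+1)^+,\qquad q_r=c_r+(q_{r-2}-2)^+\quad(1\le r\le M).\tag{1}$$
2. If $b=0$, the *exit round* is $0$. If $b=1$, it is $r+1$ for the first $r\in\{0,\dots,M\}$ with $q_r\le1$, or $M+2$ if there is no such $r$.
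3. Fire in the exit round if it is at most $M$. The *vote* is the exit round modulo $2$.

---

Thus even-round pulses join a queue that blocks odd-round exits, and conversely. Each queue loses two pulses whenever it blocks a round.

The full mechanism repeatedly proposes a common instant and votes on whether to adopt it.

---

**Mechanism 1** (oscillator $i$)

---

1. Let $W_i(t)$ count the arrivals in $(t-\epsilon,t]$. Become *active* as soon as $t=t_i+D$ or $W_i(t)>M$. Let $s_i$ be the first time at which $W_i>2M$. Fire on activation and every $\epsilon$ thereafter, while $t\le s_i$.
2. Fire at $a_i=s_i+2\epsilon$. Let $L_i$ be the set of stamps in $[a_i,a_i+\delta]$. Set the *pointer* $p_i=\max L_i$.
3. Perform iterations $k=1,2,\dots$. In iteration $k$, all times and stamps are measured with $8k\epsilon$ subtracted.

   a) Fire at $p_i$.

   b) If more than $(N+M)/2$ pulses share a stamp $z\in[a_i,a_i+2\delta]$, take $z$ as the *candidate*. Set $b_i=1$ if more than $(N+3M)/2$ pulses share it, and $b_i=0$ otherwise.

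   c) If more than $M$ pulses have stamps in $[a_i,p_i)$, move $p_i$ to the next smaller element of $L_i$.

   d) If there is a candidate $z$, run the Voting Procedure with $\tau=z+3\epsilon$ and bit $b_i$. Fire at $z+5\epsilon$ if the vote is $1$. If more than $3M$ pulses have stamp $z+5\epsilon$, *stop* iterating, fire at $z+8\epsilon$, and run freely with period $T$ from then on.

---

**Remark 2.** Step 1 is the two-threshold relay of Srikanth and Toueg [10]. Step 3b follows the Turpin–Coan reduction to a binary decision [11]. Tying decision values to round parity appears in [12], and one-bit agreement protocols for identified senders appear in [13], [14]. The new ingredient is the pair of inhibitory queues (1), which needs no identities and at most one pulse per oscillator.

## V. Synchronization of Delayed PCO Networks in the Presence of Attacks

We first analyze the vote and Step 1.

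**Lemma 1.** *Let $M\delta<\epsilon$. Suppose all legitimate oscillators run the Voting Procedure with the same $\tau$ and fire no other pulses during it. Then all but at most $2M$ of them cast the same vote. If all their bits are $1$, all vote $1$.*

*Proof.* If all bits are $1$, then $c_0\le M$. Hence $q_0\le1$, and every exit round is $1$.

In general, let $x_r$ be the number of legitimate oscillators with exit round $r$. Define $Q_r$ by (1), with $x_r$ in place of $c_r$. At any legitimate oscillator, $c_r=x_r+e_r$ for $0\le r\le M$, where $e_r\ge0$ counts attack pulses. The rounds span $M\delta<\epsilon$, so (A) gives
$$\sum_{r=0}^M e_r\le M.\tag{2}$$
Recursion (1) is monotone, so $q_r\ge Q_r$ at every oscillator. Therefore
$$Q_r\ge2\ \Longrightarrow\ x_{r+1}=0\qquad(0\le r\le M).\tag{3}$$

Next, induction on $r$ gives
$$Q_r\ge2\ \Longrightarrow\ Q_{r+1}=0\qquad(0\le r<M).\tag{4}$$
Indeed, $Q_r\ge2$ forces $Q_{r-1}\le1$, by the induction hypothesis or because $Q_{-1}=0$. Then $Q_{r+1}=x_{r+1}=0$ by (3).

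Put $\Delta_r=(2-Q_r)^+$, and suppose some oscillator has exit round $M+2$. It has $q_r\ge2$ for all $0\le r\le M$. Let
$$g_r=(q_r-2)^+-(Q_r-2)^+\ge0,\qquad g_{-1}=g_{-2}=0.$$
Then
$$g_r=q_r-Q_r-\Delta_r\le e_r+g_{r-2}-\Delta_r .$$
Summing over $r$ and using (2) yields $\sum_{r=0}^M\Delta_r\le M$.

By (4), each zero among $\Delta_0,\dots,\Delta_{M-1}$ is followed by a $2$. If $\Delta_M\ge1$, the same sum is therefore at least $M+1$. Hence
$$Q_M\le1\ \Longrightarrow\ x_{M+2}=0.\tag{5}$$

Let $\ell=M$ if $Q_M\le1$, and $\ell=M-1$ otherwise. By (3)–(5), in both cases $Q_\ell\le1$ and $x_{\ell+2}=0$. All votes of the parity of $\ell$ thus come from exit rounds at most $\ell$. We have $x_0\le Q_0+M-1$, and $x_r=Q_r-(Q_{r-2}-2)^+$ for $1\le r\le M$. So the number of these votes is at most
$$M-1+Q_\ell+\sum_{\substack{0\le r\le \ell-2\\ r\equiv \ell\ (\mathrm{mod}\ 2)}}\min\{Q_r,2\}\ \le\ M+2\lfloor \ell/2\rfloor\ \le\ 2M.\qquad\blacksquare$$

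**Lemma 2.** *If $N>3M$, the times $s_i$ exist, differ by at most $\delta$, and satisfy $\min_i s_i\le\max_i t_i+D+\delta$.*

*Proof.* By (A), the first activation is caused by a timer. All legitimate oscillators are on by then, so all of them count every legitimate pulse.

Suppose that at time $t$ all have been activated and none has $s_i<t$. Then each fires in $(t-\epsilon,t]$. Hence $W_i(t+\delta)\ge n>2M$, and $s_i\le t+\delta$ for all $i$. Taking $t=\max_i t_i+D$ gives the bound on $s=\min_i s_i$.

By (A), more than $M$ legitimate pulses arrive in $(s-\epsilon,s]$. All oscillators have therefore been activated by time $s$, and we may also take $t=s$. $\blacksquare$

**Theorem 1.** *If $N>7M$ and $M\delta<\epsilon$, Mechanism 1 synchronizes the network against the attackers of Sec. III. Every execution is locked by time*
$$\max_i t_i+D+\Big(21+\frac{16NM}{N-7M}\Big)\epsilon .$$

*Proof.* Part I checks the pointers and the schedule. Part II shows that the oscillators can only stop together, and Part III shows that they do stop. Throughout, $\delta<\epsilon$ and $a=\max_i a_i$.

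*Part I (pointers and candidates lie in $[a,a+\delta]$).* By Lemma 2, $a-\delta\le a_i\le a$, so $a\in L_i$ for every $i$. The elements of $L_i$ above $a$ come from attackers, and by (A) there are at most $M$ of them. Initially $a\le p_i\le a_i+\delta$.

Consider an iteration that starts with these inequalities, with no oscillator stopped, and with all earlier legitimate pulses stamped before $a-\delta$. Any candidate is at least $a-\delta$, so the pulses of Step 3d have stamps above $a+2\delta$. The only legitimate pulses counted in Steps 3b and 3c are therefore those of Step 3a.

If $p_i$ moves, then by (A) some legitimate pointer is smaller than $p_i$. Thus $p_i>a$, and its new value is still at least $a$. In particular, each pointer moves at most $M$ times in all.

Let $m=N-n\le M$. The number of legitimate pulses carrying a candidate's stamp exceeds $(N+M)/2-m\ge n/2$. So all candidates in the iteration equal one value $z$, which is a legitimate pointer. It satisfies
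$$z\in[a,a+\delta]\subseteq[a_i,a_i+2\delta]\quad\text{for every } i.$$

The counts of Steps 3b and 3c are complete by $a+3\delta<z+3\epsilon$. The vote is known by $z+3\epsilon+(M+1)\delta<z+5\epsilon$. The decision to stop is made by $z+5\epsilon+\delta<a-\delta+8\epsilon$. Hence every count is available when needed, and the iteration ends before the windows of the next one begin.

An oscillator fires at most once in each of $[a,a+\delta]$, $[z+3\epsilon,z+4\epsilon)$ and $\{z+5\epsilon\}$, and then not before $a+8\epsilon$. So the separation $\epsilon$ is respected.

*Part II (either all stop or none does).* If no legitimate oscillator has bit $1$, none votes $1$. Each then counts at most $M$ pulses stamped $z+5\epsilon$, and none stops.

If one has bit $1$, more than $(N+M)/2$ legitimate pulses have stamp $z$. All legitimate oscillators then have candidate $z$, so Lemma 1 applies. Either at most $2M$ vote $1$, in which case every count is at most $3M$ and none stops, or at least $n-2M>3M$ vote $1$, and all stop with the same $z$. In the latter case the execution is locked at $z+8\epsilon$.

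*Part III (some iteration succeeds).* If more than $(N+3M)/2$ legitimate pointers coincide, all bits are $1$, and all oscillators stop by Lemma 1.

Consider an iteration in which none stops. Let $y$ be the $(M+1)$-th smallest legitimate pointer, counted with multiplicity. At most $M$ pointers are below $y$, and at most $(N+3M)/2$ equal $y$. The number above $y$ is thus at least
$$N-2M-\frac{N+3M}{2}=\frac{N-7M}{2}.$$
Each of these moves in Step 3c. There are at most $NM$ moves in total, so at most $2NM/(N-7M)$ iterations fail.

If iteration $k$ succeeds, the execution is locked at real time $z+8(k+1)\epsilon$. Lemma 2 gives $z<\max_i t_i+D+5\epsilon$, and the stated bound follows. $\blacksquare$

We now show that no deterministic mechanism can weaken the condition $M\delta<\epsilon$.

**Theorem 2.** *If $M\delta\ge\epsilon$ and $N\ge M+2$, no deterministic mechanism synchronizes the network, for any $D>0$. This holds even if every attack pulse is delivered to a set $\{1,\dots,j\}$ of legitimate oscillators.*

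*Proof.* Suppose such a mechanism exists. Take exactly $M$ attackers, so $n\ge2$, and put $\eta=\epsilon/M\le\min\{\delta,\epsilon\}$.

Call an attack *sparse* if its pulses have positive arrival times at least $\eta$ apart and each goes to a set $\{1,\dots,j\}$. The attackers can realize any sparse attack by taking turns.

A *$t$-prefix* consists of switch-on times and a sparse attack up to time $t$. Its *values* are the offsets at which its sparse continuations lock. Call it *open* if it has at least two values. We construct an execution that has open prefixes at arbitrarily late times, and so is never locked.

*Part I (neighboring prefixes share a value).* Let $s\le t<s+\delta$. Consider two $t$-prefixes with no attack arrivals after $s$ that differ only at one oscillator $v$, in one of two ways:

- $v$ receives an attack pulse at time $s$ in just one of them; or
- $v$ has different switch-on times, both at least $s$.

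Run an auxiliary network of $n+1$ oscillators containing both versions $v,v'$, with no further attack pulses. Before $s$ the two versions fire identically, and one copy of these pulses is delivered to the other $n-1$ oscillators. Each pulse they fire from $s$ on is delivered to everyone else, including the other version.

Delete $v'$, and regard the pulses it fires from $s$ on as attack pulses sent to all. They arrive no earlier than $s+\delta$, which is after $t$ and at least $\eta$ after every earlier attack arrival. They are at least $\epsilon\ge\eta$ apart. We thus obtain a sparse continuation of the first prefix. Deleting $v$ gives one of the second.

Every other oscillator fires at the same times in both executions. Hence they lock at the same offset.

*Part II (an open $0$-prefix exists).* Fix $0<\sigma<\min\{D,T\}$. With silent attackers, changing all switch-on times from $0$ to $\sigma$ shifts the offset by $\sigma$. Make this change one oscillator at a time. By Part I with $s=t=0$, consecutive prefixes share a value. So one of them is open.

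*Part III (an open $t$-prefix has an open $(t+\eta)$-extension).* An extension contains at most one new attack pulse. It arrives at some $s\in(t,t+\eta]$, and $t+\eta<s+\delta$. Remove its recipients one at a time, in decreasing order, until the pulse disappears. By Part I, consecutive extensions share a value.

If no extension were open, all would have the same single value as the extension with no new pulse. The $t$-prefix would then not be open.

Repeating Part III gives the required execution. $\blacksquare$

**Corollary 1.** *In the model of Secs. II and III with $N>7M$, a deterministic synchronizing mechanism exists if and only if $M\delta<\epsilon$.*

## VI. Extension to the Case where Initial States are Arbitrary

By Lemma 2, a precision of $\delta$ is attainable after a clean switch-on whenever $N>3M$. One might therefore attribute the ceiling $\epsilon/\delta$ to the demand for perfect synchronization. We show that if the network must also recover from corrupted memory, a ceiling of the same order applies at very low precision.

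Each legitimate oscillator is now a deterministic, time-invariant machine with an arbitrary state set. Its state determines its phase in $\mathbb R/2\pi\mathbb Z$. Its *local state* consists of the machine state and its own pulses in flight, and the separation $\epsilon$ is respected from every local state. A *configuration* is any choice of one local state per legitimate oscillator.

**Definition 2 (Recovery).** A mechanism *recovers* if there is a finite $S$ with the following properties.

1. From every configuration at time $0$ and under every attack, the phases have real representatives $\theta_i(t)$, $t\ge S$, such that $|\theta_i(t)-\theta_j(t')|<\pi$ for all $i,j$ whenever $|t-t'|\le\delta$.
2. In some execution with silent attackers, $\liminf_{t\to\infty}\theta_1(t)/t>0$.

For $\delta\ll T$, this asks only that the phases stay within about half a cycle of each other and keep turning.

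**Theorem 3.** *If $M\ge2\lceil\epsilon/\delta\rceil+2$ and $N\ge M+3$, no deterministic mechanism recovers against the attackers of Sec. III.*

*Proof.* Suppose one does. Take exactly $M$ attackers, so $n\ge3$. Parts I and II are a round-by-round connectivity argument in the style of [15], with duplicated oscillators in place of crashes. Part III is the prefix–suffix comparison of [8].

Divide time into slots $(rh,(r+1)h]$, where $h=\min\{\delta,\epsilon\}$, and call time $rh$ *boundary $r$*. At most one pulse of each oscillator arrives in a slot, and it is already in flight when the slot begins.

Any attack that delivers at most two pulses per slot to each receiver is admissible. Indeed, $\lceil\epsilon/h\rceil=\lceil\epsilon/\delta\rceil$, so $\lceil\epsilon/h\rceil+1$ pairs of attackers can serve the slots in turn.

For $j=0,1,2$, consider a list of $n+j$ copies of the legitimate oscillators, with each oscillator represented at least once. Every copy hears all other copies, and also at most $2-j$ private extra pulses per slot. A *$j$-run* is a resulting sequence of lists of local states at consecutive boundaries. We use three facts.

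- Every $0$-run comes from an admissible execution.
- Deleting a duplicate copy from a $j$-run gives a $(j-1)$-run, in which its pulses count as extra pulses.
- The possible successors of a list form a product set, since extra pulses are private and nothing fired in a slot arrives in that slot.

For $j\le1$, two $j$-runs are *linked at boundary $s$ through the copy $v$* if:

- they agree before $s$; and
- from $s$ on, they arise from a single $(j+1)$-run with two versions of $v$, by deleting one version or the other.

All copies other than $v$ then have identical states throughout the two runs.

*Part I (connectivity).* Fix a final boundary $R$ and $j\le1$. We claim that the $j$-runs starting at boundary $r$ in a product set $Z$ are connected by links, with diameter bounded in terms of $n$ and $R-r$.

Use backward induction on $r$. Call the set of runs starting at one list $C$ its *fiber*. If $r=R$, a fiber is a single run. Otherwise the successors of $C$ form a product set, so by induction the fiber is connected, with bounded diameter, by links at boundaries after $r$.

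If two lists differ in one copy, running both versions without extra pulses links their fibers. Any two lists in $Z$ are at most $n+j$ such changes apart. This proves the claim.

*Part II (consistent lifts).* Let $Rh\ge S$. A *lift* of a $0$-run is a vector $\Theta\in\mathbb R^n$ representing its phases at boundary $R$, with all differences less than $\pi$ in absolute value. Lifts exist for runs that start at a configuration reachable from boundary $0$. They are unique up to adding a common multiple of $2\pi$.

We claim that lifts can be chosen so that runs linked through $v$ have equal coordinates outside $v$. We prove this by backward induction on $r$, for the runs starting in any product set $Z$ of configurations reachable at boundary $r$. First choose lifts on each fiber that are consistent for links after $r$. This is trivial if $r=R$, and possible by induction otherwise. It remains to handle links at $r$.

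Let $C,C'\in Z$ agree outside $v$. A $1$-run starting with both versions of $v$ gives one run in each of their fibers. Outside $v$, the first lift minus the second is a constant $\omega\in2\pi\mathbb Z$.

This constant does not depend on the $1$-run. By Part I, it suffices to compare two $1$-runs linked after $r$, through some copy $w$. Delete the same version of $v$ from both. If the deleted copy is $w$, the resulting $0$-runs are equal. Otherwise they are linked after $r$ through $w$, as deleting that version from the underlying $2$-run shows. Since $n\ge3$, some oscillator is neither $v$ nor the one that $w$ copies. Its coordinate is unchanged in both fibers, so $\omega$ is unchanged.

We may therefore write $\omega(C,C')$, which is antisymmetric. If $C=C'$, then $\omega=0$ for every $v$, because identical versions with no extra pulses behave identically.

Now consider a triangle in $Z$, formed by three states of one oscillator, or a square, formed by two states of each of two oscillators. Run all the versions together as one $2$-run. Deletions give a $0$-run at each corner and a link along each side. Computing $\omega$ in the coordinate of an uninvolved oscillator shows that its sum around the triangle or square is zero.

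Every closed walk of single-coordinate changes in $Z$ reduces to the trivial walk. Squares reorder changes of different coordinates, and triangles or backtracking merge changes of the same coordinate. Hence $\omega(C,C')=f(C)-f(C')$ for some $f:Z\to2\pi\mathbb Z$. Subtracting $f(C)$ from the lifts on the fiber of $C$ completes the induction.

Take $r=0$, and let $Z$ be the set of all configurations. Across a link, $\Theta_1$ changes by less than $2\pi$. By Part I, $\Theta_1$ is therefore bounded over all $0$-runs on boundaries $0,\dots,R$.

*Part III (the phases cannot advance).* A $0$-run $(C_0,\dots,C_{R+1})$ has a head $(C_0,\dots,C_R)$ and a tail $(C_1,\dots,C_{R+1})$. By time invariance, Part II assigns a lift to both.

Let $\alpha_i=\theta_i((R+1)h)-\theta_i(Rh)$. It lies in $(-\pi,\pi)$, so it is determined by the last two states of oscillator $i$. By uniqueness of lifts,
$$\kappa=\Theta_i(\text{tail})-\Theta_i(\text{head})-\alpha_i$$
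lies in $2\pi\mathbb Z$ and does not depend on $i$.

If two such runs are linked through $v$, their heads are equal or linked through $v$, and so are their tails. Choosing $i\ne v$ shows that they have the same $\kappa$. By Part I with final boundary $R+1$, $\kappa$ is the same for all runs.

Sum this identity over $L$ consecutive windows of the silent execution in Definition 2. Since $\Theta_1$ is bounded,
$$\theta_1((R+L)h)-\theta_1(Rh)+L\kappa$$
stays bounded as $L\to\infty$. The mean advance per slot thus tends to $-\kappa\in2\pi\mathbb Z$. This limit also lies in $[-\pi,\pi]$, so it is zero. That contradicts property 2 of Definition 2. $\blacksquare$

## VII. Numerical Examples

### A. A Contested Vote

Take $M=2$ and $n=13$, and let two oscillators have bit $0$. They fire in round $0$. The attackers send a round-$0$ pulse to ten of the other eleven, so one oscillator exits in round $1$. They send a round-$1$ pulse to nine of those ten, so one exits in round $2$.

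The remaining nine have now heard both attackers and can receive no further attack pulse during the vote. They compute $q_2=1$ and exit in round $3$. The vote ends ten to three in favor of $1$.

### B. Channel Parameters

The IEEE 802.15.4 example in [1] has $\epsilon=0.672$ ms. With $\delta=0.2$ ms, Mechanism 1 tolerates three attackers once $N\ge22$. Four attackers defeat every deterministic mechanism, in the sense of Definition 1, for every $N\ge6$. If an oscillator must receive a whole pulse before reacting, then $\delta\ge\epsilon$ and one attacker suffices.

## VIII. Conclusions

In all-to-all networks with anonymous pulses, selective attackers, a known common delay and $N>7M$, deterministic perfect synchronization is possible exactly when $M\delta<\epsilon$. Beyond this threshold, adding legitimate oscillators does not help. At a fixed delay, raising the bit rate lowers the ceiling.

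The positive result assumes identical frequencies and a known bound on the spread of switch-on times, and we do not claim that the factor $7$ is optimal. Theorem 3 is an impossibility result only. Whether bounded-time recovery from arbitrary states is possible for large $N$ whenever $M\delta<\epsilon$ remains open.

## References

[1] Z. Wang and Y. Wang, "Global synchronization of pulse-coupled oscillator networks under Byzantine attacks," arXiv:2005.04216, 2020.

[2] R. Mirollo and S. Strogatz, "Synchronization of pulse-coupled biological oscillators," *SIAM J. Appl. Math.*, 1990.

[3] Z. Wang and Y. Wang, "An attack-resilient pulse-based synchronization strategy for general connected topologies," arXiv:2001.05560, 2020.

[4] J. Yan and H. Ishii, "Secure synchronization of heterogeneous pulse-coupled oscillators," arXiv:2403.12218, 2024.

[5] S. Yu, J. Zhu, J. Yang, and W. Lu, "A new fault-tolerant synchronization scheme with anonymous pulses," arXiv:2203.04079, 2022.

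[6] C. Lenzen and J. Rybicki, "Self-stabilising Byzantine clock synchronisation is almost as easy as consensus," *J. ACM*, 2019.

[7] C. Delporte-Gallet, H. Fauconnier, R. Guerraoui, A.-M. Kermarrec, E. Ruppert, and H. Tran-The, "Byzantine agreement with homonyms," *Distributed Computing*, 2013.

[8] J. Rybicki, "Self-stabilising approximate clock synchronisation requires linear time," arXiv:2611.04725, 2026.

[9] M. Fischer, N. Lynch, and M. Paterson, "Impossibility of distributed consensus with one faulty process," *J. ACM*, 1985.

[10] T. K. Srikanth and S. Toueg, "Optimal clock synchronization," *J. ACM*, 1987.

[11] R. Turpin and B. Coan, "Extending binary Byzantine agreement to multivalued Byzantine agreement," *Inf. Process. Lett.*, 1984.

[12] J. Garay and Y. Moses, "Fully polynomial Byzantine agreement for $n>3t$ processors in $t+1$ rounds," *SIAM J. Comput.*, 1998.

[13] A. Bar-Noy and D. Dolev, "Consensus algorithms with one-bit messages," *Distributed Computing*, 1991.

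[14] B. Coan and J. Welch, "Modular construction of an efficient 1-bit Byzantine agreement protocol," *Math. Systems Theory*, 1993.

[15] M. Herlihy, S. Rajsbaum, and M. Tuttle, "Unifying synchronous and asynchronous message-passing models," *Proc. PODC*, 1998.
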